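\documentclass[prb]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Dir}{\mathcal E}
\newcommand{\cube}{\bar\Omega}
\newcommand{\eps}{\epsilon}
\newcommand{\h}{\mathsf h}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Relaxation in Mean-Field Spin-Glass Models: TAP Barriers and Glauber Spectrum of the Ising $p$-spin at Large $p$ and High Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The relaxation spectrum of the Glauber dynamics of the Ising $p$-spin glass is determined on the exponential scale, for every sufficiently large fixed $p$ and every temperature $T\ge C_0\sqrt p\,\ln^2p$, where $C_0$ is an absolute constant. This range lies above the dynamical transition and contains the temperatures, of order $p/\ln p$, at which exponentially many metastable states appear. We prove that with high probability the $k$-th eigenvalue of the generator is $\exp(-N\Delta_k+o(N))$, simultaneously for all $1\le k<2^N$. Here $N\Delta_k$ is the $k$-th largest barrier of the Thouless-Anderson-Palmer (TAP) free energy of the same sample, in units of $T$. Valleys of the TAP landscape with extensive barriers are thus matched one by one with slow modes, and the TAP passes give the true activation exponents. For $T$ proportional to $p/\ln p$ we also obtain all the exponents in closed form, to leading order in $p$.
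\end{abstract}

\maketitle

\section{Introduction}

Mean-field spin glasses are usually pictured through a free energy landscape. Its points are the vectors of local magnetizations and its height is the functional of Thouless, Anderson and Palmer (TAP) \cite{TAP}. The valleys are interpreted as metastable states, and the passes between them as the obstacles that the dynamics has to overcome. The logarithm of the number of valleys is the complexity.

In the Ising $p$-spin model \cite{GM,Gard} the valleys appear well before any equilibrium transition. On cooling at large $p$, they are formed at a temperature of order $p/\ln p$. The dynamical transition is expected only at $T_d\simeq\sqrt{p/(4\ln p)}$ \cite{FLPR}, and the static and Gardner transitions come later still. The TAP solutions of this model were counted by Rieger \cite{Rieger} with the method of Bray and Moore \cite{BM}. Crisanti, Leuzzi and Rizzo \cite{CLR} resolved the count in free energy and found two populations. One is supersymmetric and consists of well separated minima. The other breaks the supersymmetry and has a flat direction \cite{ABM,PR}. Rigorous results on TAP counts can be found in Refs.~[\onlinecite{FMM,Bou1,Bou2}].

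All of this work rests on the identification of TAP solutions with states. In Ref.~[\onlinecite{CLR}] the identification is explicitly adopted as an approximation, and it is suggested that the two populations may behave differently in the dynamics. Dynamically, metastable states correspond to the small eigenvalues of the generator \cite{GS}, and Biroli and Kurchan \cite{BK} argued that in the spherical model this definition reproduces the TAP count. Two questions arise. Which TAP solutions correspond to slow modes? Do the TAP passes give the rates of these modes?

The answers are classical when the landscape has a fixed dimension \cite{BEGK,LNV}, and an exact exponent is known for spiked matrix models \cite{GGY}. In a spin glass the dimension is $N$, a valley may have exponentially many exits, and the Onsager term makes the free energy differ from that of a product measure. For the Ising $p$-spin model, the results we know of are bounds. The dynamics is fast for $T\gtrsim\sqrt{p^3\ln p}$ \cite{ABXY,AJKPV}. It is exponentially slow at low temperature and in the shattered phase \cite{BJ1,GJK,EA}, and in fact for $T\lesssim p/\ln p$, as Kouraich and Warzel \cite{KW} have shown for large $p$. For the spherical model, Ben Arous and Jagannath \cite{BJ2} obtained bottlenecks from the TAP landscape.

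In the present paper we answer both questions for large fixed $p$ and $T\ge C_0\sqrt p\ln^2p$. We show that the exponents of \emph{all} the eigenvalues of the Glauber generator are the barriers of the TAP free energy, arranged in decreasing order. The method is to extend any function of the spins to a function of the magnetizations, by taking its median in a suitably constructed state. The variation of the extended function along a path is then controlled by the TAP free energy on that path.

In Sec.~\ref{s:model} we define the model and its dynamics. In Sec.~\ref{s:tap} we define the barriers, state the two theorems and describe the landscape. In Sec.~\ref{s:states} we attach a state to every magnetization. In Sec.~\ref{s:spec} the theorems are proved, and Sec.~\ref{s:concl} contains our conclusions. The estimates that involve the disorder are proved in the appendices.

\section{Model}
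\label{s:model}

Let $\Omega=\{-1,1\}^N$ and $\cube=[-1,1]^N$. We call the points of $\Omega$ corners. Absorbing the factor $-\beta=-1/T$ into the Hamiltonian, we set
\begin{equation}
H(x)=\beta\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad x\in\cube .
\end{equation}
The couplings are independent centered Gaussians of variance $p!/(2N^{p-1})$. With $b^2=\beta^2/2$ and $\xi(q)=b^2q^p$, the covariance is $\E H(x)H(y)=N\xi(\langle x,y\rangle/N)+O(1)$. For a function $g$ on $\Omega$ we write $Z(g)=\sum_\sigma e^{H(\sigma)}g(\sigma)$, and for a set $Z(A)=Z(1_A)$. The Gibbs measure is $\mu(A)=Z(A)/Z(\Omega)$.

Throughout the paper we assume
\begin{equation}
p\ge p_0,\qquad 0<\beta\le\frac{1}{C_0\sqrt p\,\ln^2p},
\label{regime}
\end{equation}
where $p_0$ and $C_0$ are sufficiently large absolute constants. Both $p$ and $\beta$ are fixed as $N\to\infty$.

The abbreviation w.h.p.\ means with probability tending to one over the couplings. A quantity is \emph{bounded} if it has a bound independent of $N$, and all terms $o(1)$ are uniform in the points, sets and functions involved. The letter $C$ denotes absolute constants, independent of $C_0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{HS}$ for the Hilbert-Schmidt norm, and $\tr$ for the trace divided by $N$. The binary entropy is $\h(u)=-u\ln u-(1-u)\ln(1-u)$.

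The \emph{rounding} of $x\in\cube$ is the random corner with independent spins and mean $x$. Since $H$ is multilinear, its average over the rounding is $H(x)$.

\subsection{Glauber dynamics: relaxation rates as a variational problem}

Each spin is resampled at rate one from its conditional Gibbs law. Let
\[
0=\lambda_0<\lambda_1\le\dots\le\lambda_{2^N-1}\le N
\]
be the eigenvalues of minus the generator. Let $\sigma^i$ be $\sigma$ with the spin $i$ reversed. For $Q\subset\cube$ define
\begin{equation}
\Dir_Q(g)=\sum_{\sigma\in Q\cap\Omega}e^{H(\sigma)}\sum_i\big(g(\sigma^i)-g(\sigma)\big)^2,\qquad \Dir=\Dir_{\cube}.
\end{equation}
By Lemma~\ref{l:land}(a) below, w.h.p.\ all flip rates lie between $e^{-O(\sqrt N)}$ and $1$. The min-max principle then gives
\begin{equation}
\lambda_k=e^{O(\sqrt N)}\min_{\dim\mathcal U=k+1}\ \max_{0\ne g\in\mathcal U}\frac{\Dir(g)}{Z(g^2)} .
\label{minmax}
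\end{equation}

\section{TAP barriers of the Ising $p$-spin model}
\label{s:tap}

We work with $\Phi=-\beta F_{TAP}/N$, so that the minima of the free energy are the maxima of $\Phi$. With $q(x)=|x|^2/N$,
\begin{gather}
\Phi(x)=\frac{H(x)}N+S(x)+\Theta(q(x)),\qquad S(x)=\frac1N\sum_i\h\Big(\frac{1-x_i}2\Big),\\
\Theta(q)=\tfrac12\big[\xi(1)-\xi(q)-(1-q)\xi'(q)\big]=\frac{\beta^2}4\big[1-pq^{p-1}+(p-1)q^p\big].
\end{gather}
This is the functional whose stationary points are counted in Refs.~[\onlinecite{Rieger,CLR}].

The level of the best pass between two magnetizations, and the barrier between them, are
\begin{equation}
L(x,y)=\sup_{P:\,x\to y}\ \min_{z\in P}\Phi(z),\qquad B(x,y)=\min\{\Phi(x),\Phi(y)\}-L(x,y).
\end{equation}
The supremum is over continuous paths in $\cube$. The function $L$ is continuous and satisfies $L(x,z)\ge\min\{L(x,y),L(y,z)\}$. We define the $k$-th barrier by
\begin{equation}
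\Delta_k=\max_{y_0,\dots,y_k\in\cube}\ \min_{i\ne j}B(y_i,y_j).
\end{equation}
For a nondegenerate landscape this has a simple meaning. Record for each local minimum of $\beta F_{TAP}/N$ how much one must climb to reach a deeper one. Then $\Delta_1\ge\Delta_2\ge\dots$ is the list of these numbers, completed with zeros.

\begin{theorem}
\label{t:main}
There are absolute constants $p_0,C_0$ such that, for fixed $p$ and $\beta$ satisfying (\ref{regime}),
\[
\max_{1\le k<2^N}\Big|\frac1N\ln\lambda_k+\Delta_k\Big|\longrightarrow0
\]
in probability as $N\to\infty$.
\end{theorem}

The theorem can be read as a statement on counting. Let $\mathcal N(d)$ be the largest number of magnetizations that are pairwise separated by barriers at least $d$. For every $\eps>0$, w.h.p.\ and for all $d>\eps$,
\begin{equation}
\mathcal N(d+\eps)\le\#\{k\ge0:\lambda_k\le e^{-Nd}\}\le\mathcal N(d-\eps).
\label{count}
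\end{equation}
These inequalities compare the integers themselves, with no error factor.

On the temperature scale where the valleys appear, the barriers can be computed to leading order in $p$. Put $\kappa=\ln p/(2p)$, and let $\varphi(t)=t-1-\ln t$ for $t\ge1$ and $\varphi(t)=0$ for $t\le1$.

\begin{theorem}
\label{t:large}
Fix $\theta,\zeta>0$ and let $\beta=\theta\kappa/\sqrt{\ln2}$. If $p$ is large enough in terms of $\theta$ and $\zeta$, then w.h.p., for all $1\le k<2^N$,
\[
\left|-\frac{\ln\lambda_k}{N\kappa}-\varphi\Big(\theta\sqrt{1-N^{-1}\log_2k}\Big)\right|\le\zeta .
\]
\end{theorem}

In particular, for $\theta>1$ the relaxation time is $\exp\{N\kappa(\theta-1-\ln\theta\pm\zeta)\}$.

\subsection{Shape of the landscape}

The proof of Theorem~\ref{t:main} uses the disorder only through the three lemmas that follow. We set
\[
\delta=\frac{10\ln p}p,\qquad s=10^6\delta,
\]
and introduce some subsets of $\cube$.
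\begin{itemize}
\item The \emph{core} is the convex set $\mathcal C=\{x:q(x)\le1-\delta\}$.
\item A \emph{cap} around a corner $\sigma$ is a convex set $K(\sigma,r)=\{x:\|x-\sigma\|_1\le rN\}$. Note that $\|x-\sigma\|_1=N-\langle x,\sigma\rangle$.
\item Let $\mathcal X=\{x:H(x)\ge N/p\}$, and link two points of $\mathcal X$ if their $\ell^1$ distance is at most $3\delta N$. The connected classes are the \emph{clusters}. A continuous path in $\mathcal X$ stays in one cluster.
\end{itemize}
For a subspace $V$ with orthogonal projector $P_V$ we write $\|x\|_V=|P_Vx|/\sqrt N$.

\begin{lemma}
\label{l:land}
W.h.p.\ the following statements hold.

(a) $\|\nabla^jH(x)\|\le p^jq(x)^{(p-j)/2}N^{1-j/2}$ for $x\in\cube$ and $0\le j\le3$. In particular $\mathcal X\cap\mathcal C=\emptyset$. Moreover $\mu(\mathcal X)\le1/2$.

(b) $\Phi$ is concave on $\mathcal C$ and attains its global maximum at $0$. If $H(x)\le4N/p$, then $L(x,0)=\Phi(x)$.

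(c) Every corner $\sigma$ has a subspace $V_\sigma$ of dimension at most $64p^4$ such that, for all $x,y\in K(\sigma,s)$,
\begin{equation}
\min_{[x,y]}\Phi\ge\min\{\Phi(x),\Phi(y)\}-p^2\|x-y\|_{V_\sigma}^2 .
\label{dip}
\end{equation}

(d) Every cluster is covered by at most $2p$ caps $K(\sigma,3\delta)$.
\end{lemma}

Thus each cluster has a bounded number of reaction coordinates. The proof is in App.~A.

For a probability measure $\nu$ on $\Omega$ let $\mathcal F(\nu)=(\nu(H)+\Ent\nu)/N$, where $\Ent$ is the Shannon entropy. We call $\nu$ \emph{pure} if $\|\Cov\nu\|\le N^{0.9}$. The next lemma is a form of the uniform TAP upper bound of Subag \cite{Subag} and of Chen, Panchenko and Subag \cite{CPS}. We prove the version needed here in App.~B.

\begin{lemma}
\label{l:pure}
W.h.p.\ every pure measure $\nu$, with mean $x$, satisfies $\mathcal F(\nu)\le\Phi(x)+o(1)$. If $x\notin\mathcal C$, it also satisfies $|\nu(H)-H(x)|\le N/(4p)$.
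\end{lemma}

Finally, set $D=\operatorname{diag}(1-x_i^2)$, $\gamma=(1-q)\xi''(q)$ and $M=\nabla^2H(x)-\gamma I$. Under (\ref{regime}) we have $\gamma\le pb^2\le1/100$. The TAP Hessian is
\begin{equation}
N\nabla^2\Phi=M-D^{-1}+\frac4N\Theta''(q)\,xx^{T}.
\label{hess}
\end{equation}
Isolated eigenvalues, such as the zero mode discussed in Ref.~[\onlinecite{CLR}], can make it singular. We therefore use the truncated susceptibility
\begin{equation}
\chi(x)=\sum_{j=0}^nD(MD)^j .
\end{equation}
Both $\chi$ and $\chi(D^{-1}-M)\chi=\chi-\chi(MD)^{n+1}$ are polynomials in $x$.

\begin{lemma}
\label{l:sum}
For every $\eta>0$ there is $n$ such that w.h.p., for all $x\in\cube$, both $\tr\chi$ and $\tr[\chi(D^{-1}-M)\chi]$ are within $\eta$ of $1-q(x)$.
\end{lemma}

This is Plefka's sum rule \cite{Ple}, made uniform over all magnetizations. It is proved in App.~C.

\section{From magnetizations to states}
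\label{s:states}

From now on we fix a small $\eps>0$, take $N$ large, and work on the event where the three lemmas hold. The value of $\eta$ in Lemma~\ref{l:sum} is chosen in the next proof. A \emph{face} is a subset of $\cube$ obtained by fixing some coordinates to $\pm1$, and the whole cube counts as a face.

\begin{proposition}
\label{p:states}
There are a bounded $\Lambda$ and probability measures $\nu_x$ on $\Omega$, one for each $x\in\cube$, with the following properties.

(i) $\nu_x$ is pure and has mean $x$. Hence it is supported on every face that contains $x$.

(ii) If $f$ is $1$-Lipschitz for the Hamming distance, then $\Var_{\nu_x}f\le\Lambda N$ and $|\nu_x(f)-\nu_y(f)|\le\Lambda\sqrt N|x-y|$.

(iii) If $\nu_x(U)\ge1/4$, then $Z(U)\ge e^{N(\Phi(x)-\eps)}$.

(iv) If $x\in\mathcal X$, then with $\nu_x$-probability $1-o(1)$ we have $\|\sigma-x\|_1\le2\delta N$ and $|H(\sigma)-H(x)|\le N/(2p)$.
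\end{proposition}

The construction is a form of Eldan's stochastic localization \cite{Eldan}. Its use together with the TAP free energy is due to El Alaoui, Montanari and Sellke \cite{EMS}, and processes driven by the TAP Hessian appear in Refs.~[\onlinecite{JSS,DLSS}]. Here the process must start from an arbitrary point, which may be unstable and may depend on the couplings.

\begin{proof}
Take a large time $t_*$ and apply Lemma~\ref{l:sum} with $\eta=t_*^{-2}$. By Lemma~\ref{l:land}(a), $\|\chi\|$ is bounded on $\cube$ and $\|\chi(x)-\chi(y)\|_{HS}=O(|x-y|)$. Let $W$ be a standard Brownian motion in $\mathbb R^N$ and solve
\[
dX_t=\chi(X_t)\,dW_t,\qquad X_0=x .
\]
Row $i$ of $\chi$ is $1-x_i^2$ times a bounded vector. So a coordinate that starts at $\pm1$ stays there. For any other coordinate $\tanh^{-1}X_{t,i}$ has bounded It\^o coefficients, and $X_{t,i}$ stays in $(-1,1)$. Let $\sigma$ be the rounding of $X_{t_*}$ and let $\nu_x$ be its law. Its mean is $x$.

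\emph{Regularity.} The multilinear extension $\bar f$ of a function as in (ii) has $|\nabla\bar f|\le\sqrt N$ on $\cube$. Driving two solutions with the same noise and using Gronwall's inequality, we see that $f_t(x)=\E_x\bar f(X_{t_*-t})$ is $O(\sqrt N)$-Lipschitz. This is the second bound in (ii). The martingale $f_t(X_t)$ has bracket $\int|\chi\nabla f_t|^2dt=O(N)$, and the rounding adds a variance at most $N$. This is the first bound.

Applying the first bound to $\sigma\mapsto\langle\sigma-x,\tau-x\rangle$ and averaging over $\tau\sim\nu_x$ gives $\|\Cov\nu_x\|_{HS}^2=O(N)$, which proves (i). Applying it to the distances from the two sets where $H$ is above and below its median gives $H(\sigma)=\nu_x(H)+o(N)$ with probability $1-o(1)$. Also $\|\sigma-x\|_1$ is concentrated around its mean $N(1-q(x))$. Together with Lemma~\ref{l:pure}, this proves (iv).

\emph{Free energy.} Let $I_*=\frac12\int_0^{t_*}\E(1-q(X_t))\,dt$. We apply It\^o's formula in the coordinates that are not frozen. The rank one term in (\ref{hess}) contributes $O(1/N)$, so Lemma~\ref{l:sum} gives
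\begin{equation}
\E\Phi(X_{t_*})\ge\Phi(x)-I_*-\eta t_* .
\label{ito}
\end{equation}
To bound the entropy, put $Y=\int_0^{t_*}X_t\,dt+W_{t_*}$ and measure relative entropies with respect to the law of $W_{t_*}$. By Girsanov's theorem, the relative entropy of $Y$ is at most $\frac12\int\E|X_t|^2dt$. By the Gibbs variational inequality, the mean relative entropy of $Y$ given $\sigma$ is at least
\[
\E\langle\sigma,Y\rangle-\frac{Nt_*}2=\int_0^{t_*}\E\Big[|X_t|^2+N\tr\chi(X_t)-\frac N2\Big]dt .
\]
The difference of the two relative entropies is the mutual information of $\sigma$ and $Y$, which is at most $\Ent\nu_x$. Hence
\begin{equation}
N^{-1}\Ent\nu_x\ge I_*-\eta t_* .
\label{ent}
\end{equation}
In particular $I_*\le\ln2+1/t_*$. Since $q(X_t)$ is a submartingale, $\E(1-q(X_{t_*}))\le2I_*/t_*$. Therefore $\E[S(X_{t_*})+\Theta(q(X_{t_*}))]$ tends to zero as $t_*\to\infty$, uniformly in $x$ and $N$. As $\nu_x(H)=\E H(X_{t_*})$, adding (\ref{ito}) and (\ref{ent}) gives $\mathcal F(\nu_x)\ge\Phi(x)-\eps/5$ for $t_*$ large.

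Now let $\alpha=\nu_x(U)\ge1/4$. Then
\[
\mathcal F(\nu_x)\le\alpha N^{-1}\ln Z(U)+(1-\alpha)\mathcal F(\nu_x(\cdot|U^c))+N^{-1}\ln2 .
\]
The middle term is at most $(1-\alpha)\Phi(x)+o(1)$. This is trivial if $1-\alpha\le N^{-1/4}$. Otherwise $\nu_x(\cdot|U^c)$ is pure and its mean is within $o(\sqrt N)$ of $x$, so Lemma~\ref{l:pure} applies. This proves (iii).
\end{proof}

For $g:\Omega\to\mathbb R$, let $\hat g(x)$ be the midpoint of the interval of medians of $g$ under $\nu_x$. At a corner, $\hat g(\sigma)=g(\sigma)$. For fixed $x$ the map $g\mapsto\hat g(x)$ is continuous, odd and homogeneous.

\begin{lemma}
\label{l:seg}
Suppose that the segment $[x,y]$ lies in a face $Q$ and that $\Phi\ge\ell$ on it. Then
\[
\big(\hat g(x)-\hat g(y)\big)^2\le e^{N(3\eps-\ell)}\,\Dir_Q(g).
\]
If the segment also lies in a cluster $\Gamma$, with $H\ge3N/p$ on it, then $\Dir_Q$ may be replaced by $\Dir_{Q\cap\Gamma}$.
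\end{lemma}

\begin{proof}
Choose $r>0$ with $\h(r)+2p\sqrt r\le\min\{\eps,1/p\}$ and $2r\le\delta$. Cutting the segment into a bounded number of pieces costs a bounded factor. So we may assume $\Lambda|x-y|\le r\sqrt N/2$, and by symmetry $\hat g(x)\ge\hat g(y)$.

Let $f$ be the Hamming distance from $U'=\{\tau\in Q\cap\Omega:g(\tau)\le\hat g(y)\}$. Since $\nu_y(U')\ge1/2$, property (ii) gives $\nu_y(f)=O(\sqrt N)$, and then $\nu_x(f\le rN)=1-o(1)$. Thus
\[
U=\{\sigma\in Q\cap\Omega:\ g(\sigma)\ge\hat g(x),\ f(\sigma)\le rN\}
\]
has $\nu_x$-mass at least $1/2-o(1)$, and $Z(U)\ge e^{N(\ell-\eps)}$ by (iii).

Join each $\sigma\in U$ to $U'$ by a shortest sequence of flips. Such a sequence stays in $Q$, and $H$ changes along it by at most $2p\sqrt rN$. Each corner is visited by at most $e^{N\h(r)}$ sequences. The Cauchy-Schwarz inequality now gives
\[
Z(U)\big(\hat g(x)-\hat g(y)\big)^2\le Ne^{\eps N}\Dir_Q(g).
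\]
For the last assertion, add the two conditions of (iv) to the definition of $U$. Every visited corner then has $H\ge N/p$ and is within $\ell^1$ distance $3\delta N$ of $x$, so it belongs to $\Gamma$.
\end{proof}

To use this lemma we need paths that lead from a typical corner to a point of large $\Phi$. They are obtained by revealing spins, as in the pinning lemma of Refs.~[\onlinecite{Mont,RT}]. Let $w:\Omega\to[0,1]$ be nonzero and put $\nu=we^H/Z(w)$. Draw $\sigma\sim\nu$ and reveal its spins in an independent, uniformly random order. Given times $k_0<\dots<k_m=N$, let $Q_j$ be the face fixed by the first $k_j$ revealed spins, and set
\[
x_j=\text{mean of }\nu(\cdot|Q_j),\qquad \ell_j=N^{-1}\ln Z(w1_{Q_j}).
\]
Then $x_m=\sigma$ and $[x_j,x_{j+1}]\subset Q_j$.

\begin{lemma}
\label{l:pin}
The times can be chosen nonrandom, with $m$ bounded and with $k_0$ and all gaps at most $N\min\{\eps/2,s/4\}$, so that each of the following holds with probability $1-o(1)$ over $\sigma$ and the order.

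(a) Every $\nu(\cdot|Q_j)$ is pure. Moreover $\Phi(x_0)\ge N^{-1}\ln Z(w)-\eps$, and $\min\{\Phi(x_j),\Phi(x_{j+1})\}\ge\ell_j-\eps$ for $j<m$.

(b) For a given nonnegative measure $\rho$ on $\Omega$, we have $e^{-N\ell_j}\rho(Q_j)\le N\rho(\Omega)/Z(w)$ for all $j$.

(c) For a subspace $V$ of bounded dimension that is a given function of $Q_i$, we have $\|x_j-x_i\|_V=o(1)$ for all $j\ge i$.
\end{lemma}

\begin{proof}
Let $\Sigma_k$ be the conditional covariance after $k$ spins are revealed. Revealing a free spin $i$ moves the conditional mean by a vector of mean square $|\Sigma_ke_i|^2/(\Sigma_k)_{ii}\ge|\Sigma_ke_i|^2$, where $0/0=0$. The conditional means form a martingale in $\cube$, so $\sum_k\E\|\Sigma_k\|_{HS}^2\le N^2$. Every window of length proportional to $N$ therefore contains a time with $\E\|\Sigma_k\|=O(\sqrt N)$, and we choose the $k_j$ among these times.

Purity follows from Markov's inequality. So does (c), because $\E\|x_j-x_i\|_V^2=O(\E\|\Sigma_{k_i}\|/N)$. So does (b), because $\E[e^{-N\ell_j}\rho(Q_j)]\le\rho(\Omega)/Z(w)$.

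Since $w\le1$ we have $\mathcal F(\nu(\cdot|Q_j))\ge\ell_j$, and Lemma~\ref{l:pure} gives $\Phi(x_j)\ge\ell_j-o(1)$. Except with probability $1/N$, a revealed block of spins has conditional probability at least $2^{-\eps N/2}/N$. This bounds $N^{-1}\ln Z(w)-\ell_0$ and $\ell_j-\ell_{j+1}$ by $\eps/2$, and completes (a).
\end{proof}

\section{The relaxation spectrum of the Ising $p$-spin model}
\label{s:spec}

We first show that the dynamics has no slow modes besides those of the TAP valleys, treating separately the paramagnetic region and the clusters. We then construct one slow mode for each valley.

We shall twice use the following normalization. Let $\omega$ be a measure on $\Omega$ with weights between $e^{-N}$ and $e^N$ on its support, and suppose $\omega(g^2)>0$. Then $g$ can be multiplied by a positive constant so that
\begin{equation}
\omega(|g|\ge2)\ge N^{-2}\omega(g^2).
\label{dyadic}
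\end{equation}
Indeed, values of $|g|$ below $e^{-2N}$ times its maximum on the support contribute a negligible part of $\omega(g^2)$. The remaining values fall into $O(N)$ dyadic ranges, and we rescale the range with the largest contribution to $[2,4)$.

\subsection{The paramagnetic region}

\begin{proposition}
\label{p:para}
If $\hat g(0)=0$, then $Z(g^21_{\{H\le4N/p\}})\le e^{10\eps N}\Dir(g)$.
\end{proposition}

\begin{proof}
Choose a smooth function $\psi$ with $0\le\psi'\le1$, such that $\psi(t)=t$ for $t\le4/p$ and $\psi'(t)=0$ for $t\ge5/p$. Put $\tilde H=N\psi(H/N)\le H$. Suppose that the claim fails, so that $\sum e^{\tilde H}g^2>e^{10\eps N}\Dir(g)$. Normalize $g$ by (\ref{dyadic}) with $\omega=e^{\tilde H}$, and set
\[
u=\min\{1,(|g|-1)_+\},\qquad w=u^2e^{\tilde H-H},\qquad \nu=we^H/Z(w).
\]
Then
\begin{equation}
\Dir(u)\le\Dir(g)\le e^{-9\eps N}Z(w).
\label{small}
\end{equation}

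We first show that the spins are not frozen under $\nu$. Let $d_i=\tilde H(\sigma^i)-\tilde H(\sigma)$, so that $|d_i|\le2p\sqrt N$. We have $H(\sigma^i)-H(\sigma)=-2\sigma_i\partial_iH$. Taylor's formula, Euler's identity and the bound $|\nabla H|^2\le p^2N$ give
\[
\sum_id_i=-2pH\psi'(H/N)+O(1)\ge-10N-O(1).
\]
Let $a_i$ be the conditional mean of $\sigma_i$ under $\nu$, given all the other spins. Then
\[
\frac1N\sum_i\nu\Big(\sqrt{1-a_i^2}\Big)=\frac1N\sum_{i,\sigma}\sqrt{\nu(\sigma)\nu(\sigma^i)}=\frac1N\sum_i\nu(e^{d_i/2})+o(1)\ge e^{-5}-o(1).
\]
In the second step we replaced $u(\sigma^i)$ by $u(\sigma)$. By Cauchy-Schwarz the error is at most $e^{p\sqrt N}(\Dir(u)/Z(w))^{1/2}$. The last step is Jensen's inequality. It follows that $N^{-1}\sum_i\nu(1-a_i^2)\ge e^{-11}$.

Apply Lemma~\ref{l:pin} to $w$, with $\rho(Q)=\Dir_Q(g)$. Choose $i_*$ with $s/4\le1-k_{i_*}/N\le s/2$. Each spin is unrevealed at time $k_{i_*}$ with probability at least $s/4$, and conditioning on fewer spins increases its mean conditional variance. Hence
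\[
\E(1-q(x_{i_*}))\ge e^{-11}s/4\ge4\delta .
\]
So $q(x_{i_*})\le1-2\delta$ with probability at least $2\delta$. We fix an outcome for which this holds, together with the instances of Lemma~\ref{l:pin} used below.

For $j<i_*$, part (c) of that lemma with $V=\operatorname{span}(x_j)$ gives $q(x_j)\le q(x_{i_*})+o(1)$. Thus $x_0,\dots,x_{i_*}$ lie in the core, where $\Phi$ is concave.

The later points lie in $Q_{i_*}$. This face is contained in $K(\tau,s)$, where $\tau$ is its corner with all free spins equal to $1$. Part (c) with $V=V_\tau$ shows that the last term of (\ref{dip}) is $o(1)$ on the later segments.

In both cases $\Phi\ge\ell_j-2\eps$ on $[x_j,x_{j+1}]$. Lemma~\ref{l:seg}, Lemma~\ref{l:pin}(b) and (\ref{small}) now give
\[
\big(\hat g(x_j)-\hat g(x_{j+1})\big)^2\le Ne^{-4\eps N}.
\]
The same bound holds for the segment $[0,x_0]$, on which $\Phi\ge\Phi(x_0)\ge N^{-1}\ln Z(w)-\eps$. Summing over the segments, $g(\sigma)=\hat g(0)+o(1)=o(1)$. This is a contradiction, since $|g|>1$ on the support of $\nu$.
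\end{proof}

\subsection{The clusters and the lower bound on the eigenvalues}

Call a set $\mathcal M\subset\cube$ \emph{$d$-accessible} if every $x\in\cube$ has some $y\in\mathcal M$ with $L(x,y)>\Phi(x)-d$.

\begin{proposition}
\label{p:clus}
Suppose that $\hat g$ vanishes on a $d$-accessible set $\mathcal M$. Then every cluster $\Gamma$ satisfies
\[
Z(g^21_\Gamma)\le e^{N(d+10\eps)}\Big[\Dir_\Gamma(g)+Z\big(g^21_{\Gamma\cap\{H\le4N/p\}}\big)\Big].
\]
\end{proposition}

\begin{proof}
Let $\rho(Q)$ be the square bracket with $\Gamma$ replaced by $Q\cap\Gamma$, and suppose that the claim fails. Then the corners with $H>4N/p$ carry at least half of $Z(g^21_\Gamma)$. By (\ref{dyadic}) and Lemma~\ref{l:land}(d), after rescaling $g$ there is a cap $K=K(\tau,3\delta)$ for which
\[
A=\{\sigma\in\Gamma\cap K\cap\Omega:\ H(\sigma)>4N/p,\ |g(\sigma)|\ge2\}
\]
is nonempty and satisfies $\rho(\Omega)\le e^{-N(d+9\eps)}Z(A)$.

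Apply Lemma~\ref{l:pin} with $w=1_A$ and $V=V_\tau$, and fix an outcome for which its conclusions hold. All the $x_j$ lie in $K$, so (\ref{dip}) gives $\Phi\ge\ell_j-2\eps$ on $[x_j,x_{j+1}]$. Follow the polygon $\sigma=x_m,x_{m-1},\dots,x_0$, and stop at the first point where $H=3N/p$, if there is one.

If there is none, then $x_0\in\Gamma$ and we continue as follows. Take a path $P$ from $x_0$ to $\mathcal M$ with $\Phi\ge\Phi(x_0)-d$, and stop it if $H$ reaches $3N/p$. It stays in $\Gamma$, but it may be very long.

To shorten it, use Lemma~\ref{l:land}(c,d) to cover $\Gamma$ by a bounded number of closed cells. Each cell lies in a cap, and is so narrow in the seminorm of that cap that the last term of (\ref{dip}) is at most $\eps$ for any two of its points. At the current point of $P$, choose a cell that $P$ visits at times decreasing to the current time. This cell contains the current point. Go straight to the last point of $P$ in that cell, and repeat. No cell is used twice. We obtain a polygon with a bounded number of segments and the same endpoints as $P$, on which
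\[
\Phi\ge\Phi(x_0)-d-\eps\ge N^{-1}\ln Z(A)-d-2\eps .
\]
We stop this polygon, too, if $H$ reaches $3N/p$.

In all cases we now have a polygon in $\Gamma\cap\{H\ge3N/p\}$ with a bounded number of segments. It runs from $\sigma$ to a point $z$ such that either $z\in\mathcal M$ or $H(z)=3N/p$. Each segment lies in a face $Q$ and satisfies $\Phi\ge\ell$ for some $\ell$ with
\[
e^{-N\ell}\rho(Q)\le Ne^{-7\eps N}.
\]
For the first part of the polygon this is Lemma~\ref{l:pin}(b), and for the second part we take $Q=\cube$. Lemma~\ref{l:seg} gives $\hat g(z)=g(\sigma)+o(1)$, so $|\hat g(z)|\ge1$. This excludes $z\in\mathcal M$.

Hence $H(z)=3N/p$. Take the $Q$ and $\ell$ of the last segment. By Proposition~\ref{p:states}(iv), the corners of $Q\cap\Gamma$ with $H\le4N/p$ and $|g|\ge1$ have $\nu_z$-mass at least $1/2-o(1)$. By (iii), $\rho(Q)\ge e^{N(\ell-\eps)}$, which contradicts the last display.
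\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, lower bound on $\lambda_k$]
Let $d=\Delta_k+\eps$ and $y_0=0$. Given $y_0,\dots,y_j$, let $y_{j+1}$ maximize $\Phi$ on the compact set
\[
\{x:\ \Phi(x)-L(x,y_i)\ge d\ \text{ for all }i\le j\},
\]
as long as this set is nonempty. The values $\Phi(y_j)$ are nonincreasing, so $B(y_i,y_j)\ge d>\Delta_k$ for $i\ne j$. The procedure therefore ends with at most $k$ points. They form a $d$-accessible set $\mathcal M$ that contains $0$.

Let $\mathcal U$ be any space of functions of dimension $k+1$. The map $g\mapsto(\hat g(y))_{y\in\mathcal M}$ is continuous and odd. By the Borsuk-Ulam theorem it vanishes at some nonzero $g\in\mathcal U$. For this $g$, we sum Proposition~\ref{p:clus} over the clusters, which are disjoint, and use Proposition~\ref{p:para}. This gives
\[
Z(g^2)\le3e^{N(d+20\eps)}\Dir(g).
\]
By (\ref{minmax}), $\lambda_k\ge e^{-N(\Delta_k+22\eps)}$ for all $k$.
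\end{proof}

\subsection{One slow mode for each valley}

For a cluster $\Gamma$, let $V_\Gamma$ be the span of the centers $\tau$ of its covering caps and of their spaces $V_\tau$. Its dimension is bounded. Fix $0<r\le\delta$ with $p^2r^2\le\eps$. If $x\in\Gamma$, $y\in\cube$ and $\|x-y\|_{V_\Gamma}\le r$, then both points lie in one of the caps $K(\tau,4\delta)$. Hence (\ref{dip}) gives
\begin{equation}
L(x,y)\ge\min\{\Phi(x),\Phi(y)\}-\eps .
\label{near}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}, upper bound on $\lambda_k$]
If $\Delta_k\le3\eps$, the bound $\lambda_k\le N$ suffices. Otherwise take optimal points $y_0,\dots,y_k$ in the definition of $\Delta_k$, and put $\ell_i=\Phi(y_i)-\Delta_k$. Then
\begin{equation}
L(y_i,y_j)\le\min\{\ell_i,\ell_j\}\qquad(i\ne j).
\label{sep}
\end{equation}
It follows that $L(y_i,0)>\ell_i$ for at most one index. After relabeling, $L(y_i,0)\le\ell_i$ for $1\le i\le k$.

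For these $i$ consider the valley $\{x:L(x,y_i)>\ell_i\}$. It is path connected. By Lemma~\ref{l:land}(b), $H>4N/p$ on it, since otherwise $L(y_i,0)>\ell_i$. So it lies in a single cluster $\Gamma_i$. Let $\mathcal V_i$ be the part of the valley where $\Phi\ge\ell_i+2\eps$. It contains $y_i$. Measuring distances with $\|\cdot\|_{V_{\Gamma_i}}$, we set
\[
A_i=\{\sigma\in\Gamma_i\cap\Omega:\ \dist(\sigma,\mathcal V_i)<r/2\}.
\]
These sets are disjoint, because a common point of $A_i$ and $A_j$ would give $L(y_i,y_j)>\min\{\ell_i,\ell_j\}$ by (\ref{near}), against (\ref{sep}). Purity and Proposition~\ref{p:states}(iv) give $\nu_{y_i}(A_i)=1-o(1)$. Therefore $Z(A_i)\ge e^{N(\Phi(y_i)-\eps)}$.

A corner of $A_i$ that has a neighbor outside $A_i$ is of one of two kinds: either $H(\sigma)\le2N/p$, or $\dist(\sigma,\mathcal V_i)\ge r/3$. Split the corners of each kind into a bounded number of pieces of diameter at most $r/4$ in the seminorm. For a nonempty piece $U$, Lemma~\ref{l:pin}(a) with $w=1_U$ yields a pure measure supported on $U$ whose mean $x$ satisfies
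\[
\Phi(x)\ge N^{-1}\ln Z(U)-\eps,\qquad \dist(x,\mathcal V_i)<r .
\]
If $\Phi(x)\ge\ell_i+2\eps$, then $x\in\mathcal V_i$ by (\ref{near}). For the first kind this is impossible, since $H(x)>4N/p$ would contradict Lemma~\ref{l:pure}. For the second kind it is impossible since $\dist(x,\mathcal V_i)\ge r/12$. Hence $Z(U)\le e^{N(\ell_i+3\eps)}$ for every piece, and
\[
\Dir(1_{A_i})\le e^{N(\ell_i+4\eps)}\le e^{N(5\eps-\Delta_k)}Z(A_i).
\]

Now let $g=c_0+\sum_{i=1}^kc_i1_{A_i}$. Each edge of the hypercube meets at most two of the sets, so $\Dir(g)\le2\sum_{i\ge1}c_i^2\Dir(1_{A_i})$. Their union has Gibbs measure at most $\mu(\mathcal X)\le1/2$, so
\[
Z(g^2)\ge Z(\Omega)\Var_\mu g\ge\frac12\sum_{i\ge1}c_i^2Z(A_i).
\]
These functions form a space of dimension $k+1$, and (\ref{minmax}) gives $\lambda_k\le e^{N(6\eps-\Delta_k)}$. All estimates are uniform in $k$ and $\eps$ is arbitrary, so Theorem~\ref{t:main} follows.
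\end{proof}

\subsection{Closed form of the spectrum at large $p$}

\begin{proof}[Proof of Theorem~\ref{t:large}]
For large $p$ the given $\beta$ satisfies (\ref{regime}), so it is enough to estimate $\Delta_k$. By monotonicity in $k$ and continuity of $\varphi$, it is enough to treat $k=\lceil2^{\alpha N}\rceil$ for finitely many $\alpha\in[0,1)$. We may also allow an error that is a fixed multiple of $\zeta$.

Put $t_\alpha=\theta\sqrt{1-\alpha}$ and $E(x)=H(x)/(N\kappa)$. For a fixed corner and $t>0$,
\begin{equation}
\mathbb P(E(\sigma)\ge t)=2^{-Nt^2/\theta^2+o(N)} .
\label{tail}
\end{equation}
We write $o_p(1)$ for terms that vanish as $p\to\infty$.

\emph{Upper bound.} Fix $t>t_\alpha$. Suppose $E(x)\le t$, and follow the ray $e^{-u/p}x$ for $u\ge0$. Outside the core, Eq.~(\ref{radial}) of App.~A shows that $\Phi$ decreases at rate at most $\kappa(te^{-u}-1+o_p(1))$. Inside the core it does not decrease. Therefore
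\[
\Phi(x)-L(x,0)\le\kappa\int_0^\infty\big(te^{-u}-1+o_p(1)\big)_+du=\kappa\big(\varphi(t)+o_p(1)\big).
\]
If $\Delta_k\ge\kappa(\varphi(t)+\zeta)$, it follows that the points $y_1,\dots,y_k$ of the preceding proof all have $E(y_i)>t$. Take $3\eps<\kappa\zeta$. By (\ref{near}), those in the same cluster are $r$-separated in its seminorm, so each cluster contains a bounded number of them. Rounding them produces at least $k/O(1)$ distinct corners with $E\ge t-o(1)$. By (\ref{tail}) and Markov's inequality this has vanishing probability.

\emph{Lower bound.} We may assume $t_\alpha>1$. Fix $1<t<t_\alpha$, and let $n_t$ be the number of corners with $E\ge t$. We use the usual second moment argument, see e.g.\ Ref.~[\onlinecite{GJK}]. Bounding the probability for a pair by that of $E(\sigma)+E(\tau)\ge2t$ gives
\[
\frac1N\ln\frac{\E n_t^2}{(\E n_t)^2}\le\max_{0\le R\le1}\Big[\frac{2t^2\ln2}{\theta^2}\,\frac{R^p}{1+R^p}-\ln2+\h\Big(\frac{1-R}2\Big)\Big]+o(1).
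\]
For large $p$ the maximum is zero. Near $R=1$ this is because $t<\theta$, and elsewhere because $\ln2-\h((1-R)/2)\ge R^2/2$. So $n_t\ge\E n_t/2$ with probability $e^{-o(N)}$. Each order statistic of $E$ is an $O(N^{-1/2})$-Lipschitz function of standard Gaussians. By Gaussian concentration there are w.h.p.\ at least $\E n_t/2$ corners with $E\ge t-o(1)$.

Let $c_{\sigma\tau}=(\langle\sigma,\tau\rangle/N)^p+O(1/N)$ be the correlation of $E(\sigma)$ and $E(\tau)$. Call $\sigma$ \emph{good} if $E(\tau)-c_{\sigma\tau}E(\sigma)\le\zeta$ for all corners $\tau\in K(\sigma,\delta)$. This event is independent of $E(\sigma)$. It fails with probability at most $e^{N\h(\delta)}2^{-N\zeta^2/\theta^2}$, which is exponentially small for large $p$. So w.h.p.\ most of the corners just found are good. Losing a further factor $e^{N\h(\delta)}$, we can select more than $k$ good ones at mutual $\ell^1$ distances greater than $\delta N$.

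A path from a selected corner $\sigma$ to another one crosses the set $\langle x,\sigma\rangle=N(1-\ln t/p)$. On this set, rounding $x$ gives $E(x)\le E(\sigma)/t+\zeta+o(1)$. By concavity $S(x)\le\h(\ln t/(2p))=\kappa(\ln t+o_p(1))$, and $\Theta\le b^2=\kappa\,o_p(1)$. Hence
\[
\Phi(\sigma)-\Phi(x)\ge\kappa(t-1-\ln t-2\zeta)
\]
there, and $\Delta_k\ge\kappa(\varphi(t)-2\zeta)$. Taking $t$ close to $t_\alpha$ in both bounds completes the proof.
\end{proof}

\section{Conclusion}
\label{s:concl}

We have shown that, for large fixed $p$ and $T\ge C_0\sqrt p\ln^2p$, the TAP free energy of a sample determines all the relaxation rates of its Glauber dynamics up to factors $e^{o(N)}$. In this range there are no extensive bottlenecks hidden from the TAP functional, and the multiplicity of exits does not lower any barrier.

This gives a criterion for which TAP solutions should be counted as states, and it bears on the two populations found in Ref.~[\onlinecite{CLR}]. A minimum separated from all deeper ones by an extensive barrier contributes one exponentially slow mode. A minimum that reaches a deeper one across a barrier $o(N)$, as is expected of the minimum-saddle pairs that break the supersymmetry \cite{ABM}, contributes none. The count that the dynamics sees on exponential time scales is $\mathcal N(d)$, by (\ref{count}). It groups together solutions separated by low barriers, and is thus a natural candidate for the cluster complexity discussed in Refs.~[\onlinecite{MR,CLR}].

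The result has definite limits. Our temperatures exceed the expected $T_d$ by at least a factor of order $\ln^{5/2}p$, so they do not include the phase with one step of replica symmetry breaking that is studied in Ref.~[\onlinecite{CLR}]. We have not computed $p_0$. Nor have we shown that $\Delta_k$ has a limit at fixed $p$: Theorem~\ref{t:main} compares two quantities of the same sample. Once $T$ is a small multiple of $\sqrt p$, Plefka's condition fails in part of the cube. An extension to such temperatures would presumably require the generalized functional of Ref.~[\onlinecite{CPS}].

\section*{Appendix A: Stability of the landscape}

Write $H(x)=N\langle\mathsf J,(x/\sqrt N)^{\otimes p}\rangle$. Then $\sqrt N\mathsf J/b$ is a standard Gaussian vector in the space of symmetric tensors that vanish on repeated indices, with the Hilbert-Schmidt norm. Gaussian isoperimetry \cite{Ledoux} states that for a set $\mathcal A$ of tensors of probability at least $1/2$,
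\begin{equation}
\mathbb P\big(\dist_{HS}(\mathsf J,\mathcal A)>tb\big)\le e^{-Nt^2/2}.
\label{iso}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:land}]
(a) A union bound over $p$ nets of the unit sphere, of mesh $1/(2p)$, shows that w.h.p.\ the norm of $\mathsf J$ as a multilinear form is at most $Cb\sqrt{p\ln p}\le1/10$. This gives the derivative bounds, and also $|H|\le N/10$. On $\mathcal C$ it gives $|H|\le Np^{-5}$ and $\|\nabla^2H\|\le p^{-2}$.

By Jensen's inequality $Z(\Omega)\ge2^N$. On the other hand
\[
\E Z(\mathcal X)\le e^{-N/p}\sum_\sigma\E e^{2H(\sigma)}\le2^Ne^{N(2b^2-1/p)} .
\]
Hence $\mu(\mathcal X)=o(1)$ w.h.p.

(b) We have $\Theta''\le\xi''/2$ and $\langle x,v\rangle^2\le N(1-q)\langle v,D^{-1}v\rangle$. So the last term in (\ref{hess}) is at most $2\gamma D^{-1}$, and in the open cube
\begin{equation}
N\nabla^2\Phi\preceq\nabla^2H-\tfrac34D^{-1}.
\label{hessb}
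\end{equation}
This gives concavity on $\mathcal C$. As $\nabla\Phi(0)=0$, the origin is a maximum on $\mathcal C$. Outside $\mathcal C$ we have $\Phi\le1/10+\h(\delta/2)+\Theta(0)<\Phi(0)$.

Let $y\notin\mathcal C$ be in the open cube. Euler's identity, the bound $\Theta'\le0$ and the convexity of $q\mapsto\sqrt q\tanh^{-1}\sqrt q$ give
\begin{equation}
\langle y,\nabla\Phi(y)\rangle\le\frac{pH(y)}N-\sqrt{1-\delta}\,\tanh^{-1}\sqrt{1-\delta}=\frac{pH(y)}N-\frac{\ln p}2\,(1-o_p(1)).
\label{radial}
\end{equation}
If $H(x)\le4N/p$, the right side is negative at $y=rx$ for $0\le r<1$. So $r\mapsto\Phi(rx)$ is nonincreasing outside the core. It is also nonincreasing inside the core, by concavity. Hence $L(x,0)=\Phi(x)$.

(c) Fix $\sigma$. Let $\mathcal A_\sigma$ be the set of tensors for which $\nabla^2H(x)\preceq\frac14D^{-1}$ at all points of $K(\sigma,s)$ in the open cube. We claim that it has probability $1-o(1)$.

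Let $n=\lceil2sN\rceil$. For such $x$ we have $\sum_iD_{ii}\le n$. Thus $\langle v,D^{-1}v\rangle=1$ implies $|v|\le1$ and $\|v\|_1\le\sqrt n$. Sort the entries of $v$ by size and cut them into blocks of length $n$. This writes $v$ as a sum of $n$-sparse vectors whose norms add up to at most $2$.

Next, $\nabla^2H(x)$ is the average of $\nabla^2H(\tau)$ over the rounding $\tau$ of $x$. This rounding lies in $K(\sigma,2s)$ with probability $1-o(1)$, and the remaining event is negligible by (a). It therefore suffices to show that w.h.p.\ $|\langle v,\nabla^2H(\tau)v'\rangle|\le1/20$ for all corners $\tau\in K(\sigma,2s)$ and all $n$-sparse unit vectors $v,v'$.

The fraction of $p$-subsets that contain $j$ given sites is at most $(p/N)^j$. Expanding the square and grouping terms by the number of distinct indices, we find
\[
\Var\langle v,\nabla^2H(\tau)v'\rangle\le\frac{b^2p^2}N\Big[2+4\frac{pn}N+\Big(\frac{pn}N\Big)^2\Big]\le\frac{Cb^2p^2\ln^2p}N .
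\]
There are at most $\exp(CN\ln^2p/p)$ choices of $\tau$, of the two supports, and of points in $1/4$-nets on these supports. So the maximum is w.h.p.\ at most $Cb\sqrt p\ln^2p\le C/C_0$, which proves the claim.

Now apply (\ref{iso}) with $t=2$ and take a union bound over the corners. W.h.p., for every $\sigma$ we can write $\mathsf J=\mathsf J'+\mathsf T$ with $\mathsf J'\in\mathcal A_\sigma$ and $\|\mathsf T\|_{HS}\le1$. Regard $\mathsf T$ as an $N\times N^{p-1}$ matrix. Let $V_\sigma$ be the span of its left singular vectors with singular value above $1/(8p^2)$, so that $\dim V_\sigma\le64p^4$.

The contribution $R$ of $\mathsf T$ to $\nabla^2H(x)$ satisfies $\|R\|\le p^2$ and $\|(I-P_{V_\sigma})R\|\le1/8$. Hence $R\preceq p^2P_{V_\sigma}+I/4$. Since $D^{-1}\succeq I$, (\ref{hessb}) gives $N\nabla^2\Phi\preceq p^2P_{V_\sigma}$ on the part of the cap in the open cube. Inequality (\ref{dip}) follows there, and on the whole cap by continuity.

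(d) For $x\in\mathcal X$, the rounding $\tau$ has $\E\|\tau-x\|_1=N(1-q)\le\delta N$, and both $\|\tau-x\|_1$ and $H(\tau)$ have variance $O(N)$. So there is a corner $\tau(x)$ within $\ell^1$ distance $2\delta N$ of $x$, with $H(\tau(x))\ge H(x)-o(N)\ge N/(2p)$.

Given a cluster $\Gamma$, start with $\tau^1=\tau(x)$ for any $x\in\Gamma$. Suppose that the caps $K(\pm\tau^i,3\delta)$, $i\le j$, do not cover $\Gamma$. Then some $x\in\Gamma$ outside them is linked to a point inside them, and we put $\tau^{j+1}=\tau(x)$. This corner is farther than $\delta N$ from every earlier $\pm\tau^i$, and within $8\delta N$ of one of them.

The number of possible sequences of length $p$ with these distance properties is at most
\[
2^N\big(2p\,e^{N\h(4\delta)}\big)^p\le e^{CN\ln^2p}.
\]
For each of them, $\sum_jH(\tau^j)$ has variance at most $Nb^2(p+p^2(1-\delta)^p)+O(1)\le2Nb^2p$. It is at least $N/2$ with probability at most $\exp(-N/(16b^2p))$. By (\ref{regime}) and a union bound, w.h.p.\ the construction ends before $p$ steps for every cluster.
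\end{proof}

\section*{Appendix B: Free energy of pure measures}

\begin{proof}[Proof of Lemma~\ref{l:pure}]
We show that for each fixed $t\in\mathbb R$, w.h.p.\ all pure $\nu$ with mean $x$ satisfy
\begin{equation}
t\big(\nu(H)-H(x)\big)+\Ent\nu\le N\big[S(x)+t^2\Theta(q(x))+o(1)\big].
\label{tilt}
\end{equation}
The first assertion is the case $t=1$. For the second, take $t=\pm1/(4pb^2)$. Since $\Theta\le b^2/2$, and $S(x)\le\h(\delta/2)$ outside the core, we get
\[
N^{-1}|\nu(H)-H(x)|\le4pb^2\h(\delta/2)+\frac1{8p}+o(1)\le\frac1{4p}.
\]

To prove (\ref{tilt}), fix a small $\eta>0$. Take a grid in $[-1+\eta,1-\eta]^N$ with at most $(C/\eta)^N$ points that approximates every point of $\cube$ within $\eta$ in each coordinate. For a grid point $y$, put $q=q(y)$ and
\[
Y(\sigma)=H(\sigma)-H(y)-\langle\nabla H(y),\sigma-y\rangle .
\]
Let $\mathcal P_y$ be the set of pure measures whose mean is within $\eta$ of $y$ in each coordinate. Write $r_\sigma=\langle\sigma-y,y\rangle/N$ and $r_{\sigma\tau}=\langle\sigma-y,\tau-y\rangle/N$. Then
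\[
N^{-1}\E Y(\sigma)Y(\tau)=\xi(q+r_{\sigma\tau})-\xi(q)-\xi'(q)r_{\sigma\tau}+O(|r_\sigma|+|r_\tau|+1/N).
\]
For independent samples from $\nu\in\mathcal P_y$, the variables $r_\sigma$ and $r_{\sigma\tau}$ have mean square $O(\eta^2)$. Also $r_{\sigma\sigma}=1-q-2r_\sigma$. With variances taken over the couplings, this gives
\[
\nu(\Var Y)=N(2\Theta(q)+O(\eta)),\qquad \Var\nu(Y)=O(\eta N).
\]

Let $\pi$ be the product measure with mean $y$. Then $-\nu(\ln\pi)=N(S(y)+O(\eta|\ln\eta|))$. The Gibbs variational inequality reads
\[
t\nu(Y)-\frac{t^2}2\nu(\Var Y)+\Ent\nu+\nu(\ln\pi)\le\ln\pi\big(e^{tY-t^2\Var Y/2}\big).
\]
The right side does not depend on $\nu$, and its expectation is nonpositive. Therefore $G_y=\sup_{\nu\in\mathcal P_y}[t\nu(Y)+\Ent\nu]$ satisfies
\[
\E G_y\le N\big[S(y)+t^2\Theta(q)+O(\eta|\ln\eta|)\big].
\]
By Gaussian concentration, $G_y$ exceeds its mean by $\eta^{1/4}N$ with probability at most $\exp(-cN/\sqrt\eta)$, where $c>0$ does not depend on $\eta$. For small $\eta$ we can sum this over the grid. Finally, Lemma~\ref{l:land}(a) gives $\nu(Y)=\nu(H)-H(x)+O(\eta N)$. Letting $\eta\to0$ after $N\to\infty$ proves (\ref{tilt}).
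\end{proof}

\section*{Appendix C: Connection between the susceptibility and the Plefka criterion}

\begin{proof}[Proof of Lemma~\ref{l:sum}]
Put $m_j(x)=\tr D(MD)^j$. The two traces in the lemma are
\[
\sum_{j\le n}m_j\qquad\text{and}\qquad\sum_{j\le n}m_j-\sum_{n<j\le2n+1}m_j .
\]

First fix $x$, and let $a=\xi''(q)$. Restoring the entries of $\mathsf J$ with repeated indices changes $\nabla^2H(x)$ by a matrix whose Hilbert-Schmidt norm has bounded mean square. A comparison of covariances shows that the resulting matrix has the law of
\[
G+\sqrt{\xi'''(q)}\,\frac{xz^T+zx^T}N+\sqrt{\xi''''(q)}\,\frac{z_0\,xx^T}{N^{3/2}} .
\]
Here $G$ belongs to the Gaussian orthogonal ensemble with off-diagonal variance $a/N$, the vector $z$ and the scalar $z_0$ are standard Gaussian, and the three are independent. The last two terms also have bounded mean square Hilbert-Schmidt norm.

Such a $G$ is asymptotically free from deterministic diagonal matrices of bounded norm \cite{AGZ}. Hence $m_j(x)-\bar m_j(x)\to0$ in probability, where
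\[
\bar m_j=\phi\big(\mathsf d\,[(\mathsf w-\gamma)\mathsf d]^j\big).
\]
In this formula $\phi$ is a tracial state, $\mathsf d$ has the spectral distribution of $D$, and $\mathsf w$ is a semicircular element of variance $a$ that is free from $\mathsf d$. By a subsequence argument, the rate of convergence does not depend on $x$.

A noncrossing pairing of the factors $\mathsf w$ in $\phi((\mathsf w\mathsf d)^{2l})$ contributes $a^l$ times a product of $l+1$ moments of $\mathsf d$. Each moment is at most $\phi(\mathsf d)=1-q$. So $\|\mathsf d^{1/2}\mathsf w\mathsf d^{1/2}\|\le2\sqrt\gamma$, and $\|\mathsf d^{1/2}(\mathsf w-\gamma)\mathsf d^{1/2}\|\le1/2$. It follows that $|\bar m_j|\le2^{-j}(1-q)$.

When $\mathsf d$ is invertible, the sum $\bar\chi=\sum_{j\ge0}\bar m_j$ equals $\phi((\mathsf d^{-1}+\gamma-\mathsf w)^{-1})$. It satisfies Pastur's equation \cite{Pastur}
\[
\bar\chi=\phi\Big(\frac{\mathsf d}{1-u\mathsf d}\Big),\qquad u=a\bar\chi-\gamma ,
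\]
which extends to all $\mathsf d$ by continuity. The bound on the $\bar m_j$ gives $|u|\le\gamma$. Since $\gamma=a\phi(\mathsf d)$, the equation implies
\[
u\Big[1-a\,\phi\Big(\frac{\mathsf d^2}{1-u\mathsf d}\Big)\Big]=0 .
\]
This is the equation for the saddle point parameter $B=-u$ in App.~B of Ref.~[\onlinecite{CLR}], and at $u=0$ the bracket is the Plefka parameter. In our regime the bracket is at least $1-\gamma/(1-\gamma)>0$. Therefore $u=0$ and $\bar\chi=1-q$. For $n$ large, the two estimates of the lemma thus hold at a fixed $x$ with error $\eta/3$, with probability $1-o(1)$.

It remains to treat all $x$ at once. Under the derivative bounds of Lemma~\ref{l:land}(a), the $m_j$ are $O(N^{-1/2})$-Lipschitz in $x$. So it suffices to consider a net of $e^{O(N)}$ points. For each point of the net, the set of tensors that satisfy both the derivative bounds and the estimates with error $\eta/3$ has probability at least $1/2$. By (\ref{iso}), w.h.p.\ $\mathsf J$ lies at a bounded Hilbert-Schmidt distance from every one of these sets. A change of this size moves $\nabla^2H(x)$ by $O(1)$ in Hilbert-Schmidt norm, and hence each $m_j(x)$ by $O(N^{-1/2})$.
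\end{proof}

\end{document}
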